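\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ess}{\mathfrak{s}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\Cbar}{\overline{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\aMH}{\alpha_{\mathrm{MH}}}
\newcommand{\md}{\mathrm{d}}

\title{Reanimating the Frankenfilter: uncapped particle Metropolis--Hastings at finite cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frankenfilter simulates until it collects a target amount of success or reaches a cap on the number of simulations. Without the cap, particle Metropolis--Hastings can have infinite expected cost per iteration. With it, the chain is a different one. We show that this choice is not forced. If the current state sets the cap, the capped estimate decides acceptance, and the filter is resumed only after acceptance, then the chain has exactly the law of the uncapped one. For bounded weights and a proper prior, its mean cost is finite, with a bound that does not involve the proposal. For $T$ exact observations the bound is a cross-validatory quantity, which we show to be necessary up to a factor of order $T^2$. Averaged over data from any model with $K$ states, the cost is $O(T^2K)$, and this order is optimal. A variant with the same cost bounds keeps at least $1/(2e)$ of the spectral gap of the ideal Metropolis--Hastings chain. For partial observations we prove that, in the worst case, keeping the chain unchanged must cost exponentially in $T$.
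\end{abstract}

\section{Introduction}

Let $X_0,\dots,X_T$ be the values at the observation times of a Markov process that can be simulated for any value of a parameter $\theta$. Let $f(y_t|x_t)$ be the conditional likelihood of the observation $y_t$. The likelihood of the first $t$ observations is
\[
L_t(\theta)=\E_\theta\Big[\prod_{u=1}^t f(y_u|X_u)\Big].
\]
Write $L=L_T$. For a prior density $\pi_0$, put $Z_t=\int\pi_0L_t$ and $Z=Z_T>0$, so that the posterior is $\pi=\pi_0L/Z$.

When $f$ can vanish, a fixed number of simulations may all miss an observation. The alive particle filter \citep{LO2004,AK2011,DM2015} avoids this by simulating until it has a prescribed number of successes. Its unbiased estimate of $L$ can drive pseudo-marginal Metropolis--Hastings \citep{AR2009}. The chain, however, keeps proposing values at which success is very unlikely, and it pays for each in full before rejecting it. The Frankenfilter of \citet{SGL2026} stops at a cap $m_+$ and remains unbiased. The cap controls the cost, but it adds noise, needs tuning and produces a different chain. This article asks whether controlling the cost has to change the chain at all.

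\textbf{Notation and simplification}. The prior is proper, so $Z_0=1$. Weights lie in $[0,1]$, and the success of a simulation is its weight. Up to scaling, this is the success function of \citet{SGL2026}. The target success $\ess\ge2$ is an integer. One simulation across one interval has unit cost, and $0\cdot\infty=0$. We say that the intervals are \emph{independent} if the law of the weights for each interval does not depend on earlier simulations. Then $L=\prod_tp_t$, where $p_t(\theta)$ is the mean weight for interval $t$. The main example is \emph{full, exact observations} on a countable space, where the weight indicates that a simulation started at $y_{t-1}$ ends at $y_t$. Random-effects models are another.

\subsection{The uncapped chain and existing compromises}
\label{sec.existing}

For interval $t$, let $W_t^1,W_t^2,\dots$ be the weights of successive simulations, and define
\[
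S_t(m)=\sum_{j=1}^mW_t^j,\qquad M_t=\inf\{m:S_t(m)\ge\ess\},\qquad \Phat_t=\frac{S_t(M_t-1)}{M_t-1}.
\]
The first $M_t-1$ simulations form the \emph{pool}. If the intervals are not independent, each simulation for interval $t+1$ starts from a member of this pool, chosen with probability proportional to its weight. If the weights are almost surely zero then $M_t=\infty$, and we set $\Phat_t=0$ and take the pool to be empty. The uncapped estimate $\Lhat=\prod_t\Phat_t$ is unbiased for $L(\theta)$ (Appendix \ref{app.general}). For indicator weights it is the estimate of the alive filter. We will use
\begin{equation}
\label{eq.basic}
\Phat_t\le1,\qquad (M_t-1)\Phat_t\le\ess,\qquad M_t\Phat_t\le\ess+1.
\end{equation}

The \emph{uncapped chain} has state $(\theta,l)$, where $l$ is the stored estimate. It proposes $\theta'$ from a density $q(\theta,\cdot)$, computes $\Lhat$ at $\theta'$, and moves to $(\theta',\Lhat)$ with probability
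\[
\min(1,\Lhat/z),\qquad\text{where}\quad z=l\,\frac{\pi_0(\theta)q(\theta,\theta')}{\pi_0(\theta')q(\theta',\theta)}.
\]
Proposals with $z=\infty$ are rejected without simulation. The invariant law is
\[
\widetilde\pi(\md\theta,\md l)=Z^{-1}\pi_0(\theta)\,l\,\mu_\theta(\md l)\,\md\theta,
\]
where $\mu_\theta$ is the law of $\Lhat$ at $\theta$. The \emph{mean cost} $\Cbar$ of an algorithm is its expected number of simulations in one iteration at stationarity. For the direct implementation of this chain, $\Cbar$ is infinite even in a pure death model (Section \ref{sec.death}).

\citet{DPM2016} return zero once a threshold is reached, which biases the estimate. The Frankenfilter instead returns $S_t(m_+)/m_+$. Lazy ABC \citep{Pr2016} abandons unpromising simulations at random and reweights the rest. All three alter the law of the estimate. Early rejection \citep{So2012,PEK2018} leaves the chain intact: it draws the uniform variable for the acceptance test first, and stops when an upper bound on $\Lhat$ fails the test. Its mean cost can still be infinite (Section \ref{sec.early}).

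The closest earlier results concern kernels that store no estimate. For a single indicator likelihood, \citet{LL2014} show that the 1-hit kernel uses at most $1/Z$ pairs of simulations on average. Under a condition linking prior, proposal and likelihood, it also inherits geometric ergodicity from the ideal chain. Applied to a whole series, the bound $1/Z$ is typically exponential in $T$. For product likelihoods, the cascading two-coin algorithm of \citet{SG2025} implements Barker's rule, at a cost that is polynomial in an average-case analysis. It can be exponentially slow when parts of the data favour different parameter values (Section \ref{sec.misspec}).

\subsection{Contribution and structure of this article}

We give an implementation of the uncapped chain, called \emph{reanimation}, and establish the following.
\begin{itemize}
\item[(i)] It reproduces the transition kernel exactly, for independent intervals and for general hidden Markov models (Theorems \ref{thm.same} and \ref{thm.general}).
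\item[(ii)] With independent intervals its mean cost is at most $19(\ess+1)\Lambda$, for every data set and every proposal, where $\Lambda$ is defined through leave-out marginal likelihoods (Theorem \ref{thm.cost}).
\item[(iii)] With exact observations, a variant inherits the spectral gap of the ideal chain up to a universal constant, with no condition on the model (Theorem \ref{thm.gap}).
\item[(iv)] The dependence on $\Lambda$, the quadratic cost for exact observations and the exponential cost for partial observations are all unavoidable (Theorem \ref{thm.lower}).
\end{itemize}
Section \ref{sec.reanim} presents the method and Section \ref{sec.cost} analyses its cost and mixing. Section \ref{sec.examples} works through three examples, and Section \ref{sec.disc} discusses limitations. The longer proofs are in the appendices.

\section{Reanimation}
\label{sec.reanim}

The method rests on two facts. The function $x\mapsto\min(1,x/z)$ is linear on $[0,z]$, so mean-zero noise that stays within this range does not affect acceptance. Also, the capped estimate is the uncapped one plus mean-zero noise. The second fact comes from the exchangeability that \citet{Pa1976} and \citet{SGL2026} use to prove unbiasedness. Let $\cH$ be the $\sigma$-field generated by $M_1,\dots,M_T$ and the \emph{unordered} pools, all at the proposed value $\theta'$.

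\begin{lemma}
\label{lem.exch}
Given $\cH$, the orderings of the pools are independent and uniform. Hence $\E[S_t(m)/m\mid\cH]=\Phat_t$ on the event $\{M_t>m\}$.
\end{lemma}

\textbf{Proof}: Given the earlier intervals, the simulations for interval $t$ are independent and identically distributed. The event $\{M_t=n+1\}=\{S_t(n)<\ess\le S_t(n)+W_t^{n+1}\}$ is unchanged by permuting the first $n$ of them. The ordering of the pool is therefore uniform given the earlier intervals, $M_t$ and the unordered pool. Later intervals do not use this ordering, so conditioning on them changes nothing. The mean of the first $m$ weights in a uniformly ordered pool has expectation $\Phat_t$. If $M_t=\infty$, both sides are almost surely zero. $\square$

\subsection{Independent intervals}

Simulate in rounds, with one simulation per round for each interval that has not yet reached success $\ess$. After round $m$, call interval $t$ \emph{open} if $M_t>m$. For $m\ge\ess$, put
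\[
F_m=\prod_{t:M_t\le m}\Phat_t\prod_{t:M_t>m}\frac{S_t(m)}{m},\qquad
U_m=\prod_{t:M_t\le m}\Phat_t\prod_{t:M_t>m}\frac{\ess}{m}.
\]
Both are known after round $m$. The first is the Frankenfilter estimate with $m_-=0$ and $m_+=m$. By \eqref{eq.basic}, the second bounds both $F_m$ and $\Lhat$ from above. Algorithm \ref{alg.one} raises the cap until this bound falls to $z$.

\begin{algorithm}
\caption{Reanimation for independent intervals}\label{alg.one}
\begin{algorithmic}[1]
\Procedure{Reanimate}{$\theta',z$}
\State $m\gets0$.
\Repeat
\State Simulate once at $\theta'$ for each open interval; $m\gets m+1$.
\Until{$m\ge\ess$ \textbf{and} (no interval is open \textbf{or} $U_m\le z$)}
\State With probability $1-\min(1,F_m/z)$, \Return reject.
\State Resume every open interval until its total success reaches $\ess$.\label{line.resume}
\State \Return accept, with the estimate $\Lhat=\prod_t\Phat_t$.
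\EndProcedure
\end{algorithmic}
\end{algorithm}

Let $m^*$ be the round at which the loop ends. While any interval is open we have $U_m\le\ess/m$, so
\begin{equation}
\label{eq.cap}
m^*\le\max(\ess,\lceil\ess/z\rceil).
\end{equation}
Line \ref{line.resume} is reached only if every interval has produced a positive weight, so it too terminates almost surely.

\begin{theorem}
\label{thm.same}
Algorithm \ref{alg.one} satisfies $\Prb(\mathrm{accept}\mid\cH)=\min(1,\Lhat/z)$. It therefore implements the transition kernel of the uncapped chain exactly.
\end{theorem}

\textbf{Proof}: Regard all of the simulations as generated in advance. Each $U_m$ is $\cH$-measurable, and hence so is $m^*$. If no interval is open after round $m^*$, then $F_{m^*}=\Lhat$ and the claim is immediate. Otherwise $F_{m^*}$ and $\Lhat$ are both at most $U_{m^*}\le z$. Lemma \ref{lem.exch} then gives
\[
\Prb(\mathrm{accept}\mid\cH)=\E[F_{m^*}\mid\cH]/z=\Lhat/z=\min(1,\Lhat/z).
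\]
The returned estimate is $\cH$-measurable, so the decision and the new state have the required joint law. $\square$

Line \ref{line.resume} must continue the existing simulations and not start new ones. Acceptance favours runs with many early successes, and this supplies the size bias that $\widetilde\pi$ requires.

Interleaving the intervals and monitoring an upper bound is borrowed from inverse binomial sampling \citep{vO2020}, where a fixed threshold is used and some bias is tolerated. Deciding an event from a coarse term of a reverse-time martingale is in the spirit of \citet{LKPR2011}.

\subsection{Partial or noisy observations}

In a general hidden Markov model, interval $t$ cannot start until the previous pool is complete. Algorithm \ref{alg.two} therefore splits the acceptance test into one test per interval. Write $\Pi_t=\Phat_1\cdots\Phat_t$ and $\Pi_0=1$.

\begin{algorithm}
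\caption{Reanimation for a general hidden Markov model}\label{alg.two}
\begin{algorithmic}[1]
\Procedure{ReanimateInOrder}{$\theta',z$}
\State With probability $1-\min(1,1/z)$, \Return reject.
\For{$t$ in $1:T$}
\State $z_t\gets\min(1,z/\Pi_{t-1})$.
\State Apply Algorithm \ref{alg.one} to interval $t$ alone, with $z_t$ in place of $z$.
\State If it rejects, \Return reject; otherwise keep its pool and $\Phat_t$.
\EndFor
\State \Return accept, with the estimate $\Lhat=\Pi_T$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm.general}
Algorithm \ref{alg.two} implements the transition kernel of the uncapped chain exactly. For every proposal density, its mean cost satisfies
\[
\Cbar\le2(\ess+1)\sum_{t=0}^{T-1}\frac{Z_t}{Z}<\infty.
\]
\end{theorem}

Appendix \ref{app.general} contains the proof. The bound is typically exponential in $T$. The next section shows that interleaving does far better when it is available, and that exponential cost cannot be avoided in general.

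\section{Cost and mixing}
\label{sec.cost}

\subsection{Cost for independent intervals}

For $A\subseteq\{1,\dots,T\}$, let $Z_{-A}=\int\pi_0\prod_{t\notin A}p_t$ be the marginal likelihood with the intervals in $A$ left out. Define
\[
R_k=k!\sum_{|A|=k}\frac{Z_{-A}}{Z},\qquad \Lambda=\max_{1\le k\le T}R_k^{1/k}.
\]
The term $R_1\ge T$ is the sum of the reciprocal leave-one-out predictive probabilities. For indicator weights with all $p_t>0$, $\ess R_1$ is the posterior mean cost of one uncapped run. The higher terms account for parameter values that fit well apart from $k$ of the intervals.

\begin{theorem}
\label{thm.cost}
For every data set and every proposal density, Algorithm \ref{alg.one} has mean cost
\[
\Cbar\le19(\ess+1)\Lambda.
\]
\end{theorem}

The algorithm does not need to know $\Lambda$. The next result evaluates the cost in two settings, neither of which requires smoothness or identifiability. Both results are proved in Appendix \ref{app.cost}.

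\begin{proposition}
\label{prop.size}
(a) Suppose that the observations are full and exact, and are drawn from the prior predictive distribution. Let $G$ be any set of data sequences in which each initial segment $y_{1:t-1}$ has at most $K$ continuations $y_t$. Then, even if the proposal depends on the data,
\[
\E\big[\Cbar\,1\{y_{1:T}\in G\}\big]\le19(\ess+1)TK.
\]
(b) If each of the functions $p_1,\dots,p_T$ occurs at least $n$ times in that list, then $\Lambda\le TZ^{-1/n}$.
\end{proposition}

For a model with $K$ states, $G$ can be the set of all sequences. If all transitions are possible, one uncapped run at the parameter that generated the data costs $\ess TK$ on average. Part (a) thus says that no choice of proposal makes an iteration more than a constant factor dearer than a run at the true value.

Part (b) covers misspecification. Take a time-homogeneous model on a finite space, and data from any stationary ergodic process. Suppose that the prior gives positive mass to values under which all the transitions made by that process are possible. Then $n$ grows linearly in $T$ and $-\log Z=O(T)$, so $\Lambda=O(T)$ almost surely.

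\subsection{Mixing for full, exact observations}

A pseudo-marginal chain can stick after an overestimate. With indicator weights, the stored estimate can be redrawn from its conditional law under $\widetilde\pi$, as in the $r$-hit kernels of \citet{Lee2012} for a single observation. This gives the following \emph{refreshed kernel} on $\theta$ alone.
\begin{enumerate}
\item At the current $\theta$, for each $t$, count the simulations $N_t$ needed for $\ess-1$ successes. Set $l=\prod_t(\ess-1)/N_t$.
\item Propose $\theta'$, compute $z$, and decide by Algorithm \ref{alg.one}, omitting line \ref{line.resume}.
\end{enumerate}
Let $\alpha(\theta,\theta')$ be its acceptance probability. Let $\aMH(\theta,\theta')$ be that of the ideal Metropolis--Hastings chain, which uses the same proposal and the exact likelihood. The spectral gap of a reversible kernel is one minus its norm on the mean-zero functions in $L^2(\pi)$.

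\begin{theorem}
\label{thm.gap}
If $\ess\ge T+2$, the refreshed kernel is $\pi$-reversible and
\[
\frac{1}{2e}\,\aMH(\theta,\theta')\le\alpha(\theta,\theta')\le\aMH(\theta,\theta').
\]
Its spectral gap is at least $1/(2e)$ times that of the ideal chain. The cost bounds of Theorem \ref{thm.cost} and Proposition \ref{prop.size} also hold for this kernel.
\end{theorem}

The proof is in Appendix \ref{app.gap}. The choice $\ess=T+2$ is the one that \citet{SGL2026} derive from the relative variance. Here it gives a guarantee on mixing, and no cap is left to tune.

\subsection{Lower bounds}

A \emph{decision procedure} is given the data, $\pi_0$, $q$, a current value $\theta$ with $L(\theta)>0$, and a proposed value $\theta'$. It may call the simulator at any parameter value, for any interval and from any state, and each call returns the end state. It must accept or reject after almost surely finitely many calls.

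For $0<c\le1$, call the procedure \emph{$c$-faithful} if $c\,\aMH\le\alpha\le\aMH$ for all $\theta,\theta'$ and for every model of the observation type considered, time-inhomogeneous models included. The upper inequality holds whenever detailed balance does. The bounds below count only the calls made at $\theta'$.

\begin{theorem}
\label{thm.lower}
The following hold for every $c$-faithful procedure.
\begin{itemize}
\item[(a)] Take any model with full, exact observations and at least two states, any prior without atoms, and any data with $Z>0$. There is a proposal for which
\[
\Cbar\ge\frac{c\,\Lambda}{36\,T}.
\]
\item[(b)] Let $K\ge2$ and $T\ge2\log(2/c)$. There are a model with $K$ states and full, exact observations, a prior and a proposal such that, for every data set,
\[
\Cbar\ge\frac{c^2\,T^2K}{8\log^2(2/c)}.
\]
\item[(c)] Let $K\ge2$. There are a model in which one component, with $K$ possible values, is observed exactly and the other is hidden, a prior and a proposal such that $\Cbar\ge cK^T$ on a set of data of prior predictive probability at least $1/4$.
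\end{itemize}
With $c=1/(2e)$, the same bounds apply to any procedure that, for every model, implements the uncapped chain with $\ess\ge T+2$ exactly.
\end{theorem}

Theorem \ref{thm.lower} is proved in Appendix \ref{app.lower}. Take $\ess=T+2$. Part (a) and Theorem \ref{thm.cost} show that a cost polynomial in $T$ for all proposals is achievable precisely when $\Lambda$ is polynomial. Part (b) matches Proposition \ref{prop.size}(a) up to a constant.

In the setting of part (c), summing $Z_t$ over all data sets gives $K^{T-t}$. The prior predictive average of the bound in Theorem \ref{thm.general} is therefore at most $4(\ess+1)K^T$, which is sharp up to a factor of order $\ess$. The obstruction is that a very rare success at the first observation might lead to a hidden state that explains all the later data.

\section{Examples}
\label{sec.examples}

The comparisons in this section are analytical. No numerical experiments are reported.

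\subsection{Pure death process}
\label{sec.death}

The first study in \citet{SGL2026} uses a $\mathsf{Gamma}(a,b)$ prior, the transition probabilities
\[
p_t(\theta)=\binom{y_{t-1}}{y_t}e^{-\theta y_t}(1-e^{-\theta})^{y_{t-1}-y_t},
\]
and proposals $\theta'=\theta e^\xi$ with $\xi$ Gaussian. Suppose that $y_1\ge1$, so that $p_1(\theta')\le2^{y_0}e^{-\theta'}$.

\emph{No cap.} A direct run costs at least $\ess/p_1(\theta')$ on average. Since $\E[\exp(\theta e^\xi)]=\infty$, the expected cost of an iteration is infinite from every state.

\emph{A fixed cap.} Acceptance requires a success among at most $m_+$ simulations for the first interval. For $\theta>r$ this has probability at most $\E[\min\{1,m_+2^{y_0}\exp(-re^\xi)\}]$, which tends to zero as $r\to\infty$. The sets $\{\theta>r\}$ have positive posterior mass tending to zero, and arbitrarily small exit probability. The spectral gap is therefore zero for every $m_+$, whether or not the estimate is refreshed. This is the mechanism of \citet[Theorem 2]{LL2014}.

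\emph{Reanimation.} The mean cost is finite, and Proposition \ref{prop.size}(a) applies with $K=y_0+1$. The log posterior density of $\log\theta$ has derivative
\[
a-\Big(b+\sum_{t=1}^Ty_t\Big)\theta+(y_0-y_T)\frac{\theta}{e^\theta-1},
\]
which is decreasing. Gaussian random walk Metropolis on a positive log-concave density on $\mathbb{R}$ is geometrically ergodic \citep[Theorem 3.2]{MT1996}, and so, being reversible, has a spectral gap \citep{RR1997}. By Theorem \ref{thm.gap}, the refreshed kernel has both a positive gap and a finite mean cost.

\subsection{An impossible proposal}
\label{sec.early}

Take $T=1$ and indicator weights. Suppose that, with positive probability, the proposal has $p_1(\theta')=0$ and $z<\infty$. Early rejection draws a uniform variable $V$ and stops once it is certain that $\Lhat\le Vz$. After $m$ failures, $\Lhat$ could still be as large as $(\ess-1)/(m+\ess-1)$. At least $(\ess-1)\{1/(Vz)-1\}$ simulations are therefore needed, and this has infinite expectation. Algorithm \ref{alg.one} generates the same chain and rejects within the deterministic bound \eqref{eq.cap}.

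\subsection{A misspecified model}
\label{sec.misspec}

Model the observations as independent $\mathsf{Bernoulli}(\theta)$, with a uniform prior on $\{0.1,0.9\}$, and always propose the other value. Let the data be $T/2$ zeros followed by $T/2$ ones. Every $p_t$ is at least $0.1$, so $\Lambda\le10T$. With $\ess=T+2$, the refreshed kernel has mean cost at most $190\,T(T+3)$.

The cascading algorithm of \citet{SG2025} draws Barker decisions for two halves of the data until they agree. If the split follows time order, the odds for the halves are $3^T$ and $3^{-T}$, so at least $3^T/2$ attempts are needed on average. A uniformly random split separates the zeros from the ones with probability at least $2^{-T}$, so its mean number of attempts is still at least $(3/2)^T/2$.

\section{Discussion}
\label{sec.disc}

Controlling the mean cost does not require a change to the chain. For independent intervals, the Frankenfilter can serve as a device for simulating the uncapped chain, with the cap chosen afresh at each iteration. For partial observations the same is possible, but the worst-case cost is exponential. Theorem \ref{thm.lower}(c) thus explains why a fixed cap, and the change of chain that comes with it, remains reasonable there.

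The cost bounds hold at stationarity. They are multiplied by at most $\beta$ if the initial law has density at most $\beta$ with respect to the invariant law. They say nothing about a start at a very poor parameter value, where $l$ is small and the cap is large. We have also counted simulations and not their running times, and we have not covered bridge proposals with unbounded weights.

The lower bounds treat the simulator as a black box and concern a single decision. They do not rule out gains from smoothness in $\theta$, from time homogeneity, or from sharing simulations across iterations. Two questions remain open. One is to close the factor of order $T^2$ between Theorems \ref{thm.cost} and \ref{thm.lower}(a) for individual data sets. The other is to find the optimal cost when the hidden component takes only a few values, since the proof of Theorem \ref{thm.lower}(c) uses infinitely many.

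\appendix

\section{Proof of Theorem \ref{thm.general}}
\label{app.general}

If the intervals are not independent and $M_t=\infty$, set all later $\Phat_u$ to zero.

We first record unbiasedness, which is Theorem 1 of \citet{SGL2026} with the cap removed. Let $X_t^j$ be the end state of simulation $j$ for interval $t$, and let $\varphi\ge0$. The pool is uniformly ordered and contains the first simulation, so
\[
\E\Big[\frac{1}{M_t-1}\sum_{j<M_t}W_t^j\varphi(X_t^j)\,\Big|\,\text{earlier intervals}\Big]=\E\big[W_t^1\varphi(X_t^1)\,\big|\,\text{earlier intervals}\big].
\]
Both sides are zero when $M_t=\infty$. Applying this identity to intervals $t,t-1,\dots,1$ in turn gives $\E[\Pi_t]=L_t(\theta')$.

The next lemma removes the proposal from all of our cost bounds. A similar cancellation underlies the cost bound of \citet{LL2014}.

\begin{lemma}
\label{lem.stat}
Let $(\theta,l)\sim\widetilde\pi$ and $\theta'\sim q(\theta,\cdot)$. If $Y\ge0$ is a function of $\theta'$ and of the simulations at $\theta'$, then
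\[
\E[Y/z]\le\frac1Z\int\pi_0(\theta')\,\E_{\theta'}[Y]\,\md\theta'.
\]
\end{lemma}

\textbf{Proof}: The joint law of $(\theta,l,\theta')$ is $Z^{-1}\pi_0(\theta)\,l\,q(\theta,\theta')\,\mu_\theta(\md l)\,\md\theta\,\md\theta'$. Dividing by $z$ gives a measure that is at most $Z^{-1}\pi_0(\theta')q(\theta',\theta)\,\mu_\theta(\md l)\,\md\theta\,\md\theta'$. Now integrate out $l$ and then $\theta$. $\square$

\textbf{Exactness}. Regard the whole uncapped run as generated in advance. The $z_t$ are $\cH$-measurable. Given $\cH$, the test for interval $t$ depends only on the ordering of its pool and on its own uniform variable. By Lemma \ref{lem.exch} and the proof of Theorem \ref{thm.same}, the tests are conditionally independent and are passed with probabilities $\min(1,\Phat_t/z_t)$. Since $\Phat_t\le1$, considering the cases $\Pi_{t-1}\ge z$ and $\Pi_{t-1}<z$ separately shows that
\[
\min(1,\Pi_{t-1}/z)\,\min(1,\Phat_t/z_t)=\min(1,\Pi_t/z).
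\]
Given $\cH$, interval $t$ is therefore reached with probability $\min(1,\Pi_{t-1}/z)$, and the proposal is accepted with probability $\min(1,\Lhat/z)$.

\textbf{Cost}. Suppose that interval $t$ is reached. Since $z_t\le1$, \eqref{eq.cap} shows that its test costs at most $(\ess+1)/z_t$. Given $\cH$, the expected cost of resuming is at most $M_t\Phat_t/z_t\le(\ess+1)/z_t$, by \eqref{eq.basic}. Also
\[
\min(1,\Pi_{t-1}/z)/z_t=\Pi_{t-1}/z.
\]
The expected cost of the iteration, given $\cH$ and $z$, is thus at most $2(\ess+1)\sum_{t=1}^T\Pi_{t-1}/z$. Lemma \ref{lem.stat} and unbiasedness give the stated bound. $\square$

\section{Proofs of Theorem \ref{thm.cost} and Proposition \ref{prop.size}}
\label{app.cost}

For $\lambda>0$ and $x\in[0,\infty)^T$, define
\[
b_\lambda(x)=\int_0^\infty\lambda e^{-\lambda u}\prod_{t=1}^T(x_t+u)\,\md u=\sum_{A\subseteq\{1,\dots,T\}}\frac{|A|!}{\lambda^{|A|}}\prod_{t\notin A}x_t.
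\]
This function is affine in each coordinate, so it has an unbiased plug-in estimate. The following inequality lets it control the cost of the interleaved run.

\begin{lemma}
\label{lem.key}
Let $\ell>0$ and $v_t=\max(x_t,\ell)$. Then
\[
\sum_{t=1}^T\frac1{v_t}\le3\lambda\max\Big\{1,\frac{b_\lambda(x)}{\prod_tv_t}\Big\}.
\]
\end{lemma}

\textbf{Proof}: Put $\Sigma=\sum_t1/v_t$ and $\beta=b_\lambda(x)/\prod_tv_t$. Restrict the integral defining $b_\lambda$ to $[\ell,\infty)$, shift the variable by $\ell$, and use $x_t+\ell\ge v_t$. This gives
\begin{equation}
\label{eq.shift}
\beta\ge e^{-\lambda\ell}\int_0^\infty\lambda e^{-\lambda u}\prod_t(1+u/v_t)\,\md u.
\end{equation}
If $\lambda\ell\le1$, bound the product below by $u\Sigma$. Then $\beta\ge\Sigma/(e\lambda)$, which suffices.

Now let $\lambda\ell>1$. We may assume that $\gamma=\Sigma/\lambda>3$. For $u\ge\ell$ we have $1+u/v_t\ge1+\ell/v_t\ge2^{\ell/v_t}$, because $\ell/v_t\le1$. Restricting \eqref{eq.shift} to $u\ge\ell$ gives
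\[
\beta\ge e^{-2\lambda\ell}\,2^{\ell\Sigma}=\exp\{\lambda\ell(\gamma\log2-2)\}.
\]
As $\gamma\log2>2$ and $\lambda\ell>1$, we conclude that $\beta\ge\exp(\gamma\log2-2)\ge\gamma\log2-1\ge\gamma/3$. $\square$

\subsection{Proof of Theorem \ref{thm.cost}}

Fix $\lambda\ge T$. The cost of reaching the decision is $C_1=\sum_t\min(M_t,m^*)$. We claim that
\begin{equation}
\label{eq.C1}
C_1\le3(\ess+1)\lambda\big\{1+b_\lambda(\Phat_1,\dots,\Phat_T)/z\big\}.
\end{equation}
If $m^*=\ess$ then $C_1=\ess T$, and \eqref{eq.C1} holds. Otherwise put $m=m^*-1\ge\ess$, $\ell=\ess/m$ and $v_t=\max(\Phat_t,\ell)\le1$. The loop did not end at round $m$, so $\prod_tv_t\ge U_m>z$. By \eqref{eq.basic},
\[
\min(M_t,m^*)=1+\min(M_t-1,m)\le1+\ess/v_t\le(\ess+1)/v_t.
\]
Summing over $t$ and applying Lemma \ref{lem.key} proves \eqref{eq.C1}.

The $\Phat_t$ are independent and unbiased, so $\E_{\theta'}[b_\lambda(\Phat_1,\dots,\Phat_T)]=b_\lambda(p_1(\theta'),\dots,p_T(\theta'))$. With $R_0=1$, Lemma \ref{lem.stat} gives
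\[
\E[C_1]\le3(\ess+1)\lambda\Big(1+\sum_{k=0}^TR_k\lambda^{-k}\Big).
\]

The cost $C_2$ of resuming is zero after a rejection and at most $\sum_tM_t$ after an acceptance. By Theorem \ref{thm.same} and \eqref{eq.basic},
\[
\E[C_2\mid\cH,z]\le\frac{\Lhat}{z}\sum_tM_t\le\frac{\ess+1}{z}\sum_t\prod_{u\ne t}\Phat_u.
\]
Lemma \ref{lem.stat} gives $\E[C_2]\le(\ess+1)R_1$. Hence, for every $\lambda\ge T$,
\begin{equation}
\label{eq.master}
\Cbar\le(\ess+1)\Big\{3\lambda\Big(1+\sum_{k=0}^TR_k\lambda^{-k}\Big)+R_1\Big\}.
\end{equation}
Take $\lambda=2\Lambda$, which is allowed because $\Lambda\ge R_1\ge T$. The sum is then at most $2$, so $\Cbar\le(\ess+1)(18\Lambda+\Lambda)$. $\square$

\subsection{Proof of Proposition \ref{prop.size}}

(a) The data $y$ have probability $Z(y)$. For each $A$, therefore,
\[
\E\Big[\frac{Z_{-A}}{Z}1\{y\in G\}\Big]\le\int\pi_0(\theta)\sum_{y\in G}\prod_{t\notin A}\Prb_\theta(X_t=y_t\mid X_{t-1}=y_{t-1})\,\md\theta\le K^{|A|}.
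\]
For the last step, sum over $y_T,y_{T-1},\dots,y_1$ in that order. Each sum contributes a factor of at most $1$ if $t\notin A$, and at most $K$ if $t\in A$. It follows that $\E[R_k1\{y\in G\}]\le(TK)^k$. Take expectations in \eqref{eq.master} with $\lambda=2TK$.

(b) Let $|A|=k<n$. A function that occurs $n'\ge n$ times in the list occurs at least $n'-k\ge n'(1-k/n)$ times outside $A$. Hence $\prod_{t\notin A}p_t\le L^{1-k/n}$, and Jensen's inequality gives $Z_{-A}\le Z^{1-k/n}$. The same bound holds for $k\ge n$, since then $Z_{-A}\le1\le Z^{1-k/n}$. Thus $R_k\le T^kZ^{-k/n}$ for all $k$. $\square$

\section{Proof of Theorem \ref{thm.gap}}
\label{app.gap}

For indicator weights with success probability $p>0$, the variable $N=M_t-1$ satisfies $\Phat_t=(\ess-1)/N$ and
\[
\Prb(N=n)=\binom{n}{\ess-1}p^{\ess}(1-p)^{n+1-\ess}.
\]
Multiplying by $(\ess-1)/(np)$ gives $\binom{n-1}{\ess-2}p^{\ess-1}(1-p)^{n+1-\ess}$, which is the law of the number of trials needed for $\ess-1$ successes. The first step of the refreshed kernel therefore draws $l$ from $l\,\mu_\theta(\md l)/L(\theta)$, its conditional law under $\widetilde\pi$.

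\textbf{Cost}. After the first step, $(\theta,l)\sim\widetilde\pi$, so the bound on $\E[C_1]$ is unchanged. The first step has mean cost $(\ess-1)\int\pi\sum_t1/p_t\le(\ess+1)R_1$, and this takes the place of $\E[C_2]$. Hence \eqref{eq.master} still holds.

\textbf{Acceptance}. Put $a=\pi_0(\theta)q(\theta,\theta')L(\theta)$ and $a'=\pi_0(\theta')q(\theta',\theta)L(\theta')$, so that $\aMH=\min(1,a'/a)$. If $a'=0$, both acceptance probabilities vanish. Otherwise let $V$ and $V'$ be independent copies of $\Lhat/L$ at $\theta$ and $\theta'$ respectively. Both have mean one. By Theorem \ref{thm.same},
\begin{equation}
\label{eq.flow}
a\,\alpha(\theta,\theta')=\E[\min(aV,a'V')].
\end{equation}
The right side is symmetric in the two parameter values, which is detailed balance. It is at most $\min(a,a')$, and at least $\min(a,a')\E[\min(V,V')]$.

We bound the last expectation through second moments, in the spirit of \citet{Sh2024}. By the Cauchy--Schwarz inequality,
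\[
1=\E[VV']^2\le\E\Big[\frac{VV'}{V+V'}\Big]\,\E[VV'(V+V')]\le\E[\min(V,V')]\,\big(\E[V^2]+\E[V'^2]\big).
\]
The law of $N$ gives $\E[1/\{N(N-1)\}]=p^2/\{(\ess-1)(\ess-2)\}$. Hence $\E[\Phat_t^2]\le p^2\{1+1/(\ess-2)\}$, as in Proposition 2 of \citet{SGL2026}. For $\ess\ge T+2$ it follows that $\E[V^2]$ and $\E[V'^2]$ are at most $e$, so $\E[\min(V,V')]\ge1/(2e)$.

\textbf{Spectral gap}. Let $\mathcal{E}$ and $\mathcal{E}_{\mathrm{MH}}$ be the Dirichlet forms of the two kernels, and let $\gamma$ be the gap of the ideal chain. For a function $\varphi$ with mean zero and unit variance, the bounds on $\alpha$ give
\[
\frac{\gamma}{2e}\le\frac{\mathcal{E}_{\mathrm{MH}}(\varphi)}{2e}\le\mathcal{E}(\varphi)\le\mathcal{E}_{\mathrm{MH}}(\varphi)\le2-\gamma.
\]
The spectrum of the refreshed kernel on such functions thus lies in $[-1+\gamma,\,1-\gamma/(2e)]$. $\square$

\section{Proof of Theorem \ref{thm.lower}}
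\label{app.lower}

Each part compares a reference model with alternatives whose simulators differ from it only at $\theta'$. The data, prior and proposal stay fixed. Let $N$ be the number of calls at $\theta'$ under the reference model. We may assume that $\E[N]<\infty$.

Suppose that each call at $\theta'$ has laws under two models that differ by at most $\varepsilon$ in total variation. Couple the calls one at a time and apply a union bound. The two acceptance probabilities then differ by at most $\varepsilon\E[N]$.

\subsection{Part (a)}

Choose a non-empty set $A$ that minimises $\rho=(Z/Z_{-A})^{1/k}\le1$, where $k=|A|$. Then $R_j\le T^j\rho^{-j}$ for every $j$, so $1/\rho\ge\Lambda/T$. Put
\[
h=\prod_{t\in A}p_t,\qquad \nu=\frac{\pi_0\prod_{t\notin A}p_t}{Z_{-A}},\qquad g=\frac{\pi+\nu}{2},
\]
and use the independence proposal $q(\theta,\theta')=g(\theta')$. Note that $\pi=\nu h/\rho^k$ and $\int\nu h=\rho^k$. By Markov's inequality, with probability at least $1/4$ the proposed value has $\nu(\theta')>0$ and $h(\theta')\le2\rho^k$. Also $\theta'\ne\theta$ almost surely. Fix such a pair, for which $g(\theta')\le3\nu(\theta')/2$.

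In the first alternative, raise $p_t(\theta')$ to $\max\{p_t(\theta'),\rho\}$ for each $t\in A$. This changes each call by at most $\rho$ in total variation, and it makes $\pi_0(\theta')L(\theta')$ at least $Z\nu(\theta')$. Since $\pi_0(\theta)L(\theta)\le2Zg(\theta)$, the Metropolis--Hastings ratio is now at least $\nu(\theta')/\{2g(\theta')\}\ge1/3$. The procedure accepts with probability at least $c/3$.

In the second alternative, lower the smallest $p_t(\theta')$ with $t\in A$ to zero. This changes each call by at most $2^{1/k}\rho\le2\rho$, and the procedure never accepts.

Comparing both alternatives with the reference model gives $c/3\le3\rho\,\E[N]$. Therefore $\Cbar\ge c/(36\rho)\ge c\Lambda/(36T)$. $\square$

\subsection{Part (b)}

Take two parameter values with equal prior mass, each of which proposes the other. In the reference model every transition is uniform on the $K$ states, under both values. Then $\aMH=1$ for all data, and the procedure accepts with probability $\alpha_0\ge c$.

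Put $\delta=\log(2/c)/T\le1/2$. In the alternative, at $\theta'$, the transition from $y_{t-1}$ to $y_t$ in interval $t$ has probability $p'=(1-\delta)/K$, and the other $K-1$ end states are equally likely. The procedure accepts with probability $\alpha_1\le(1-\delta)^T\le c/2$. The Kullback--Leibler divergence of one call at $\theta'$, from reference to alternative, is at most
\[
\frac{(1/K-p')^2}{p'(1-p')}\le\frac{4\delta^2}{K}.
\]
We use Lemma 1 of \citet{KCG2016}. For adaptive sampling from finitely many distributions up to an almost surely finite stopping time, it states that the expected sum of the divergences of the calls is at least the binary divergence between the two probabilities of any event determined by that time. Together with Pinsker's inequality, this gives
\[
\frac{4\delta^2}{K}\,\E[N]\ge2(\alpha_0-\alpha_1)^2\ge\frac{c^2}{2}.
\]
The same holds with the two parameter values exchanged, which proves the bound. $\square$

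\subsection{Part (c)}

The state has an observed component in $\{1,\dots,K\}$ and a hidden component in $\{0,1,2,\dots\}$. The initial state is fixed, with hidden component $0$. Use the prior and proposal of part (b), and call the two values $\theta$ and $\theta'$. In the reference model, every transition sets the hidden component to $0$ and draws the observed component uniformly, except that under $\theta'$ the first observation is always $1$.

The event $\{y_1\ne1\}$ has prior predictive probability $(1-1/K)/2\ge1/4$. Fix such data. Then $L(\theta)=K^{-T}$ and $L(\theta')=0$. The posterior is concentrated on $\theta$, and the procedure rejects $\theta'$ almost surely.

For each $j\ge1$, define an alternative at $\theta'$. The first transition goes to $(y_1,j)$ with probability $K^{-T}$, and otherwise behaves as before. For $t\ge2$, a state with hidden component $j$ moves to $(y_t,j)$ in interval $t$. Now $L(\theta')=K^{-T}=L(\theta)$, so the procedure accepts with probability at least $c$.

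Couple the runs under the two models. They agree until either a first transition takes the exceptional value, or a call at $\theta'$ starts from hidden component $j$. Let $\beta_j$ be the probability that the reference run makes a call of the second kind. Then
\[
c\le K^{-T}\E[N]+\beta_j.
\]
Since $\sum_j\beta_j\le\E[N]<\infty$, we have $\inf_j\beta_j=0$. Hence $\E[N]\ge cK^T$. $\square$

\subsection{Implementations of the uncapped chain}

Given an exact implementation with $\ess\ge T+2$, generate its input $l$ by the first step of the refreshed kernel. This uses only calls at $\theta$, which are not counted and are the same in all the models compared. The resulting decision procedure makes as many calls at $\theta'$, on average, as the implementation does at stationarity. For full, exact observations it is $1/(2e)$-faithful by Theorem \ref{thm.gap}, which covers parts (a) and (b).

In part (c), each simulation at $\theta$ succeeds with probability $1/K$ whatever its starting state, so $l$ can be generated in the same way. At $\theta'$, the reference model has $\Lhat=0$ and each alternative has $\Lhat=\Phat_1$. In the alternatives, \eqref{eq.flow} and the bounds $\E[V^2],\E[V'^2]\le e$ therefore still hold. The procedure never accepts in the reference model, and accepts with probability at least $1/(2e)$ in each alternative. These are the only properties that the proof of part (c) uses. $\square$

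\end{document}
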